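# Shared Subspaces Are Universal for Federated Learning under Large Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank fine-tuning is often stabilized by making all clients project onto a common subspace. We prove that, under large heterogeneity, this design loses almost nothing against any other. Suppose that the local objectives range over a $d$-dimensional linear family and that the task depends in a Lipschitz way on their average. Take any $R$-round protocol in which $M\ge 6$ clients upload $B$ bits each on average, and which tolerates heterogeneity up to a polynomial in the problem parameters raised to the power $R$. Then it can be simulated, in the same $R$ rounds, by a method that sees only the projection of the average onto an adaptively chosen shared subspace. At constant accuracy, the total dimension of this subspace is $O(B)\cdot(BR)^{O(1/M)}$, which is $O(B)$ with logarithmically many clients. The protocol may use arbitrary local optimizers, client states and server-side filters. The simulation is information-theoretic and need not be computationally efficient. Its main ingredient is a dimension-free inequality for the information shared by two independent vectors perturbed by the same Gaussian.

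## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2021) reduces the upload for an $n\times n$ layer from $n^2$ numbers to $O(nr)$. In federated learning (FL), this saving becomes fragile when client data are heterogeneous. Peng et al. (2026) trace the fragility to misaligned update subspaces and misaligned optimizer states. Their method, FedGaLore, combines client-specific projectors, a shared seeded projector, local Adam states and a nonlinear spectral filter at the server. They support it with a high-probability drift bound and with experiments.

This raises a question that no analysis of a single algorithm can answer. *Is a shared subspace one remedy among many, or does it capture everything that a heterogeneity-tolerant protocol can do?* With personal subspaces, for example, $M$ clients could cover $M$ times as many directions, and a nonlinear server might be able to combine their reports.

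We show that, under large heterogeneity, a shared subspace captures essentially everything. With $M\ge6$ clients, the transcript of any $R$-round protocol that uses $B$ bits per client can be sampled, to total variation error $\varepsilon$, from

$$
k=O\!\left(\frac B\varepsilon\Big(\frac{BR^8}{\varepsilon^4}\Big)^{1/(\lfloor M/3\rfloor-1)}\right)\tag{1}
$$

linear measurements of the global objective, made in $R$ rounds (Theorem 5.1). The transcript is taken on an explicit Gaussian splitting of a slightly perturbed global objective.

The bound has three features. It counts measurements over all rounds together, and it is linear in $B$ once $M\gtrsim\log(BR/\varepsilon)$. It does not involve $d$. It also preserves the number of rounds exactly. Near-linearity matters for fine-tuning: there $B\ge n$ and $d=n^2$, so a simulation with quadratic overhead would say nothing.

Two consequences follow. With logarithmically many clients, a heterogeneity-tolerant protocol can be replaced, at a logarithmic cost in upload, by one with stateless clients and a server that sees only sums (Corollary 6.1). In addition, lower bounds for adaptive linear measurements transfer to unrestricted federated protocols (Corollary 6.2).

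**Scope.** The heterogeneity of our splitting is polynomial for fixed $R$, but its exponent grows linearly with $R$. The theorem therefore covers protocols whose guarantees do not depend on heterogeneity. It makes no claim about mild heterogeneity. Our shared subspaces are arbitrary subspaces of $\mathbb R^d$, so they are more general than the row subspaces used by GaLore.

## 2 Related Works

Several federated methods restrict clients to common directions. FFA-LoRA freezes one adapter factor (Sun et al., 2024), and FetchSGD uses a common linear sketch (Rothchild et al., 2020). FedGaLore (Peng et al., 2026) and FedLore (Liu, 2026) share gradient projectors in the style of GaLore (Zhao et al., 2024). Liu also identifies a bias caused by unshared projectors. These works study particular algorithms.

The closest results come from communication complexity. Li, Nguyen and Woodruff (2014) convert turnstile streaming algorithms for extremely long streams into linear sketches, and Jiang, Liu and Yu (2026) treat streams of polynomial length. Hosseini, Lovett and Yaroslavtsev (2019) convert one-way protocols for sums in $\mathbb F_2^d$ into sketches of size $O(B)$, using at least $10d$ parties. For few parties, Hatami, Hosseini and Lovett (2018) give a deterministic simulation with polynomial loss. Table 1 compares the parameters. The models differ, so these results and ours do not formally contain one another.

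**Table 1: Simulations of protocols by linear measurements.**

| Work | Protocols | Parties | Measurements |
|---|---|---|---|
| Hatami et al. | deterministic, interactive, $\mathbb F_2^d$ | $2$ | $\mathrm{poly}(B)$ |
| Hosseini et al. | randomized, one-way, $\mathbb F_2^d$ | $\ge10d$ | $O(B)$ |
| This work, fixed $\varepsilon$ | randomized, interactive, $\mathbb R^d$ | $M\ge6$ | $O(B)(BR)^{O(1/M)}$ |
| This work, fixed $\varepsilon$ | randomized, interactive, $\mathbb R^d$ | $O(\log 2BR)$ | $O(B)$ |

From Hosseini et al. we take the plan of showing that a sum of conditioned inputs is nearly invariant under most shifts. Their Fourier argument needs many summands, and we replace it by an entropy inequality.

Several other ideas have antecedents. Entropy growth under convolution is studied by Hochman (2014) and Varjú (2019). Our covariance optimization resembles the transform of Forster (2002). Conditioning on Gaussian observations is stochastic localization (Eldan, 2013). Sampling a transcript while repeatedly restoring pseudorandomness follows query-to-communication lifting (Göös, Pitassi and Watson, 2017).

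## 3 Preliminaries

**Notation.** We write $Z_C$ for an independent $N(0,C)$ vector, $P_W$ for the orthogonal projection onto $W$, and $\|v\|_Q^2=v^\top Qv$. Differential entropy, mutual information and total variation are $h$, $I$ and $\mathrm{TV}$. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

**Problem Setup.** Client $i$ has objective $F_i=F_0+\sum_{l=1}^d x_{il}\phi_l$. The functions $F_0,\phi_l$ are public, and the coefficient vector $x_i\in\mathbb R^d$ is private. The global objective is determined by $\bar x=\frac1M\sum_i x_i$. Heterogeneity is measured by

$$
\mathrm{het}(x)=\Big(\frac1M\sum_i\|x_i-\bar x\|^2\Big)^{1/2}.
$$

For example, if $F_i(W)=\frac12\|W\|_F^2-\langle x_i,W\rangle$, then $\mathrm{het}(x)$ is the usual gradient dissimilarity.

**Definition 3.1 (Protocol).** An $(R,B)$-protocol has $R$ rounds and public coins. In each round, the coins and all earlier messages determine a message length for each client, possibly zero. Each client computes its message from this information, its input and its private coins. The total length of all messages is at most $MB$. The transcript consists of the public coins and the messages, and the output is a function of the transcript.

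All maps are measurable. Local computation, client memory and downlink are unrestricted. Messages of length zero allow partial participation.

**Definition 3.2 (Aligned Method).** An $R$-round aligned method has input $\mu\in\mathbb R^d$. In round $t$ it chooses a subspace $W_t\supseteq W_{t-1}$, using its coins and earlier answers, and learns $P_{W_t}\mu$. Its dimension is the largest possible value of $\dim W_R$.

**Standard facts.** Call $X$ *smooth* if $X=X_0+Z_S$, where $S\succ0$ and $X_0$ has finite moments of all orders. Its Fisher information matrix satisfies $J(X)\preceq S^{-1}$, and $J(X+Y)\preceq J(X)$ for independent $Y$. De Bruijn's identity states that the derivative of $C\mapsto h(X+Z_C)$ in direction $E$ is $\frac12\operatorname{tr}(EJ(X+Z_C))$ (Stam, 1959; Palomar and Verdú, 2006).

## 4 A Shift-Information Lens for Federated Learning

**Why shift information?** If the sum of some clients' inputs can be shifted without changing its law, then the remaining clients cannot detect the same shift of the global objective. For smooth $X$, we measure the visibility of shifts by

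$$
a_X(C)=I(Z_C;X+Z_C)=h(X+Z_C)-h(X).
$$

Its matrix version is

$$
\mathbf A_C(X)=\frac12\int_0^1C^{1/2}J(X+Z_{tC})C^{1/2}\,dt .
$$

The standard facts give $\operatorname{tr}\mathbf A_C(X)=a_X(C)\le\frac12\operatorname{tr}(CJ(X))$. They also show that $a_X$ increases with $C$, that $t\mapsto a_X(tC)$ is concave, and that $a_{X+Y}\le a_X$ for independent $Y$. Moreover, $\mathbf A_{tC}\preceq\mathbf A_C$ for $t\le1$.

Write $Z_C$ as a difference of two independent copies of $Z_{C/2}$, and apply Pinsker's inequality to each copy. This gives

$$
\mathbb E_{z\sim N(0,C)}\mathrm{TV}(X+z,X)\le\sqrt{2a_X(C)}.\tag{2}
$$

### 4.1 Only Common Directions Survive

**Theorem 4.1 (Decorrelation inequality).** *Let $X,Y$ be independent and smooth, and let $C\succ0$. With the same $Z_C$ in both arguments,*

$$
I(X+Z_C;\,Y+Z_C)\le2\operatorname{tr}\big(\mathbf A_C(X)\mathbf A_C(Y)\big).
$$

The left side detects nonlinear dependence of every kind, while the right side involves only two matrices. The constant $2$ is optimal: for standard Gaussian scalars, both sides are $C^2/2+o(C^2)$ as $C\to0$.

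### 4.2 A Few Summands Remove the Rest

For independent smooth $X_1,\dots,X_n$, put

$$
\bar a(C)=\frac1n\sum_i a_{X_i}(C),\qquad \Phi(C)=\int_0^1\bar a(tC)\,\frac{dt}t .
$$

**Theorem 4.2 (Smoothing a sum).** *Let $2\le q\le n$, $\theta\in(0,1]$ and $T\succ0$. There is a covariance $0\prec C\preceq T$ such that*

$$
\frac\theta2\log\frac{\det T}{\det C}\le\Phi(T)-\Phi(C),\qquad
a_{X_1+\dots+X_n}(\theta^{q-1}C)\le(2e\theta)^{q-1}\bar a(C).
$$

Thus the shift information of the sum decays geometrically in the number of summands. The price is a loss of volume, and that loss is paid for by a drop in $\Phi$. This is what allows each communicated bit to be charged only once over many rounds. Both theorems are proved in Appendix A.

## 5 The Aligned Simulation

**Theorem 5.1 (Universality of shared subspaces).** *Let $M\ge6$, $R,B\ge1$, $\varepsilon\in(0,\frac12)$ and $0<\rho\le D$. There are Gaussian laws $\mathcal D_\mu$ on inputs $(x_1,\dots,x_M)$, indexed by $\|\mu\|\le D$, with the following properties.*

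1. *Under $\mathcal D_\mu$, we have $\bar x\sim N(\mu,\rho^2I)$ and*
$$\mathbb E\,\mathrm{het}(x)\le\rho\,\big(dMBRD/(\rho\varepsilon)\big)^{O(R)}.$$
2. *For every $(R,B)$-protocol there is an $R$-round aligned method whose dimension $k$ satisfies (1). For every $\|\mu\|\le D$, its output is within total variation $\varepsilon$ of the protocol's transcript on $x\sim\mathcal D_\mu$.*

We describe the construction here. Appendix B fixes the parameters $\alpha,\theta,q,\sigma,\sigma_*$ and proves the theorem.

**States and inputs.** Split the clients into three groups whose sizes differ by at most one. A *state* $S$ consists of a partial transcript, a law $\nu_i$ for each client, a covariance $\Sigma$, and centers $w_1,w_2,w_3$.

A state defines a law $\mathbb P_S$ for hidden vectors $y_1,\dots,y_M$. First draw jointly Gaussian vectors $s_j\sim N(w_j,\Sigma)$ with cross-covariances $-\Sigma/2$, so that $\sum_js_j=\sum_jw_j$. Then draw the vectors of group $j$ from the product of their laws $\nu_i$, conditioned on having sum $s_j$.

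The initial state $S_0$ has

$$
\nu_i=N(0,\sigma_*^2I),\qquad \Sigma=\sigma^2I,\qquad (w_1,w_2,w_3)=(0,0,g),\qquad g=\sqrt M\mu/\rho .
$$

We define $\mathcal D_\mu$ by $x_i=\rho\sqrt M\,(y_i+N_i)$, where $y\sim\mathbb P_{S_0}$ and the $N_i$ are independent standard Gaussians. We regard $N_i$ as part of client $i$'s private coins, so the protocol acts on $y$.

**Algorithm 1 (one step; active group $j$, of size $n$).**

1. **Localize.** Draw $u\sim N(w_j,(1-\alpha)\Sigma)$. Consider independent $y_i\sim\nu_i$ in the group, with independent observations $o_i=y_i+Z_{\alpha\Sigma/n}$. Draw $(o_i)$ from this law conditioned on $\sum_io_i=u$. Replace each $\nu_i$ by its posterior given $o_i$.
2. **Speak.** Draw each active client's next message from its predictive law under $\nu_i$, and condition $\nu_i$ on that message.
3. **Smooth.** Apply Theorem 4.2 to the group with $T=\alpha^2\Sigma/n$. Set $\Sigma'=\theta^{q-1}C$.
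4. **Recenter.** Draw $w_j'$ from the law of the group's sum under the updated product law. Draw $\xi\sim N(0,\frac34(\Sigma-\Sigma'))$. For the two passive groups, set $w_l'=w_l-\frac12(w_j'-w_j)\pm\xi$, with the plus sign for the smaller index.

The *ideal process* starts at $S_0$. It activates the groups in the order $1,2,3$ in odd rounds and $3,2,1$ in even rounds.

**Why three groups?** The active group can be treated as independent clients if the density of its sum is nearly constant over its window $N(w_j,\Sigma)$. This property must survive while other groups reshape the window. The fresh vector $\xi$, shared by the two passive groups, randomizes the position of each new window after its shape has been chosen.

**Computation and communication.** The aligned method runs the ideal process without knowing $g$. Once per round, it queries the directions in which $\Sigma$ has become thin. The remaining part of $g$ is hidden by $\xi$. We make no claim about the time needed to sample the posteriors or to find $C$.

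## 6 Consequences for Federated Fine-Tuning

**Corollary 6.1 (Stateless clients and sums suffice).** *Let $M\ge6$, $\varepsilon\in(0,\frac12)$ and $\zeta\in(0,1]$. Let $\ell(o,z)\in[0,1]$ be a loss that is $1/\zeta$-Lipschitz in $z$. Suppose that an $(R,B)$-protocol has $\mathbb E\,\ell(\mathrm{output},\bar x)\le\ell_0$ whenever*

$$
\|\bar x\|\le3,\qquad \mathrm{het}(x)\le\big(dMBR/(\zeta\varepsilon)\big)^{c_0R},
$$

*where $c_0$ is a sufficiently large absolute constant. Then there is an $R$-round protocol with expected loss at most $\ell_0+\varepsilon$ whenever $\|\bar x\|\le1$, at every level of heterogeneity. Its clients keep no state and send only rounded projections onto common directions. Its server uses only modular sums of these messages. Each client uploads $O(k\log(dM/(\zeta\varepsilon)))$ bits in total, with $k$ as in (1).*

Modular sums are exactly what secure aggregation provides (Bonawitz et al., 2017).

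To illustrate the transfer of lower bounds, we use Theorem 1.1 of Kacham and Woodruff (2023). It gives a constant $c>0$ with the following property. Suppose that an algorithm makes $k\ge nr$ linear measurements per round of an arbitrary rank-$r$ matrix $A\in\mathbb R^{n\times n}$ with $\|A\|_F^2=\Theta(nr)$. Each unit measurement carries independent $N(0,1)$ noise. If the algorithm finds $\hat A$ with $\|\hat A-A\|_F^2\le c\|A\|_F^2$ with probability $9/10$, then it needs $\Omega(\log(n^2/k)/\log\log n)$ rounds.

**Corollary 6.2 (Finding a low-rank update).** *Fix $\beta\in(0,1)$. Let $\lfloor M/3\rfloor\ge1+4/\beta$ and $B,nr\le n^{2-\beta}$. Suppose that an $(R,B)$-protocol recovers every such $A$ to this accuracy with probability $0.95$, under every input law for which $\bar x\sim N(A,2I)$. Then $R=\Omega_\beta(\log n/\log\log n)$.*

With identical clients, by contrast, any one client can compute a rank-$r$ estimate and upload it in a single round. Both corollaries are proved in Appendix C.

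**Practical takeaway.** Consider tasks of the above kind, at constant accuracy and with at least logarithmically many clients. If the guarantee must be independent of heterogeneity, then personal subspaces, client-side optimizer states and nonlinear aggregation save no rounds and at most a logarithmic factor in upload. They may still save computation, or exploit similarity between clients.

## 7 Conclusions and Future Work

Under large heterogeneity, adaptively chosen shared subspaces reproduce arbitrary bit-limited protocols round for round. The overhead is nearly linear for a large constant number of clients and linear for logarithmically many. Three questions remain open. Can the heterogeneity be polynomial for all $R$? Does a fixed number of clients already give dimension $O(B)$? When can the shared subspace be found efficiently?

## Impact Statement

This work is theoretical. It supports designs that are compatible with secure aggregation, but it does not establish a privacy guarantee.

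## Appendix A. Proofs for Section 4

We first justify the calculus used below. The derivatives of the log-density of $X_0+Z_S$ at $x$ are polynomials in the posterior moments of $X_0-x$. The posterior weight decreases with $\|X_0-x\|_{S^{-1}}$, so the posterior moments of this norm are at most its prior moments. Hence all these derivatives grow at most polynomially, which permits differentiation under expectations and integration by parts.

### A.1 Proof of Theorem 4.1

After a linear change of variables, assume $C=I$. Let $W,W',W''$ be independent standard Brownian motions. Let $\varphi_t,\psi_t$ be the score functions of $X+W_t$ and $Y+W_t$, and let $J_t,K_t$ be their Fisher matrices. Put $G(t)=I(X+W_t;Y+W_t)$, so that $G(0)=0$.

**Step 1: the derivative is at most a score correlation.** Write $\varphi=\varphi_t(X+W_t)$ and $\psi=\psi_t(Y+W_t)$. Let $\chi$ be the sum of the two blocks of the joint score of $(X+W_t,Y+W_t)$. De Bruijn's identity gives

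$$
2G'(t)=\mathbb E\|\varphi\|^2+\mathbb E\|\psi\|^2-\mathbb E\|\chi\|^2 .
$$

The vectors $\varphi,\psi,\chi$ are the conditional expectations of $-W_t/t$ given the first variable, the second variable and both variables, respectively. Therefore $\mathbb E\langle\chi,\varphi\rangle=\mathbb E\|\varphi\|^2$, and likewise for $\psi$. Expanding $\mathbb E\|\chi-\varphi-\psi\|^2\ge0$ yields

$$
G'(t)\le\mathbb E\langle\varphi,\psi\rangle .
$$

**Step 2: separate the common noise.** For $0\le u\le t$, let

$$
X_u=X+W_u',\quad Y_u=Y+W_u'',\quad P=X_u+W_{t-u},\quad Q=Y_u+W_{t-u}.
$$

Define $c(u)=\mathbb E\langle\varphi_t(P),\psi_t(Q)\rangle$. Then $c(0)=\mathbb E\langle\varphi,\psi\rangle$. Also $c(t)=0$, because $P$ and $Q$ are then independent and scores have mean zero.

Only the cross-covariance of the two Gaussian noises depends on $u$. Gaussian interpolation, together with the symmetry of the Jacobian of a score, gives

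$$
-c'(u)=\sum_{a,b}\mathbb E\big[\partial_a\varphi_{t,b}(P)\,\partial_b\psi_{t,a}(Q)\big].
$$

Condition on $W_{t-u}$, and integrate by parts separately in the independent variables $X_u$ and $Y_u$. This gives

$$
-c'(u)=\mathbb E\big[\langle\varphi_u(X_u),\psi_t(Q)\rangle\,\langle\varphi_t(P),\psi_u(Y_u)\rangle\big].
$$

Each inner product now pairs independent vectors. The inequality $xy\le(x^2+y^2)/2$ therefore implies

$$
-c'(u)\le\tfrac12\operatorname{tr}(J_uK_t)+\tfrac12\operatorname{tr}(J_tK_u).
$$

Integrating over $0\le u\le t\le1$, we obtain

$$
G(1)\le\frac12\int_0^1\!\!\int_0^1\operatorname{tr}(J_uK_t)\,du\,dt=2\operatorname{tr}\big(\mathbf A_I(X)\mathbf A_I(Y)\big).\qquad\square
$$

### A.2 Proof of Theorem 4.2

**Step 1: add one summand.** For independent smooth $X,Y$, we claim that

$$
a_{X+Y}(\theta C)\le\theta\,a_Y(C)+2\operatorname{tr}\big(\mathbf A_C(X)\mathbf A_C(Y)\big).\tag{3}
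$$

Let $Z=Z_C$ and $Z'=Z_{\theta C}$ be independent. Revealing $X+Z$, which is independent of $Z'$, gives

$$
\begin{aligned}
a_{X+Y}(\theta C)&\le I(Z';Y-Z+Z'\mid X+Z)\\
&\le h(Y-Z+Z')-h(Y-Z\mid X+Z)\\
&=a_Y((1+\theta)C)-a_Y(C)+I(Y-Z;X+Z).
\end{aligned}
$$

By concavity, the difference of the first two terms is at most $\theta a_Y(C)$. Theorem 4.1, applied to $X$ and $-Y$, bounds the last term, because $\mathbf A_C(-Y)=\mathbf A_C(Y)$.

**Step 2: choose the covariance.** Maximize $\frac\theta2\log\det C-\Phi(C)$ over $0\prec C\preceq T$. A maximizer exists because $\Phi$ is continuous and nonnegative. Comparing its value with the value at $T$ proves the first assertion.

For a unit vector $v$, the matrices $C^{1/2}(I-svv^\top)C^{1/2}$ are feasible for small $s\ge0$. Along this path, at $s=0$, the derivative of $\log\det$ is $-1$. By de Bruijn's identity, the derivative of $\Phi$ is $-\frac1n\sum_iv^\top\mathbf A_C(X_i)v$. Optimality thus gives

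$$
\frac1n\sum_i\mathbf A_C(X_i)\preceq\frac\theta2I.\tag{4}
$$

The same bound holds with $C$ replaced by $tC$ for any $t\in(0,1]$.

**Step 3: order the summands.** Start with a summand satisfying $a_{X_i}(C)\le\bar a(C)$. Suppose that $l<q$ summands have been chosen, with sum $Y$, and put $C_l=\theta^{l-1}C$. By (4), some unused summand $X$ satisfies

$$
2\operatorname{tr}\big(\mathbf A_{C_l}(X)\mathbf A_{C_l}(Y)\big)\le\frac{\theta n}{n-l}\,a_Y(C_l)\le\frac{\theta q}{q-l}\,a_Y(C_l).
$$

Then (3) gives $a_{X+Y}(C_{l+1})\le\frac{2\theta q}{q-l}a_Y(C_l)$. Multiply these factors and use

$$
\prod_{l=1}^{q-1}\frac q{q-l}=\frac{q^q}{q!}\le e^{q-1}.
$$

Adding the remaining summands cannot increase the shift information. $\square$

## Appendix B. Proof of Theorem 5.1

### B.1 Parameters and the potential

Let $m=\lfloor M/3\rfloor$, and let $c_1>0$ be a small absolute constant. Set

$$
\delta=\frac{c_1\varepsilon}{R^2},\qquad\alpha=\frac{\delta^2}d,\qquad\gamma=\frac{\delta^4}B,\qquad q=\min\{m,1+\lceil\log(1/\gamma)\rceil\},\qquad\theta=\frac{\gamma^{1/(q-1)}}{2e},
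$$

$$
\sigma=\Big(\frac M{\theta^{q-1}\alpha^2}\Big)^{6R}+\Big(\frac{D\sqrt M}{\rho\delta}\Big)^4,\qquad\sigma_*=\frac{\sigma\sqrt d}\delta,\qquad L=1+\log(2d\sigma^2).
$$

These choices give

$$
\theta^{q-1}\ge\gamma^3/6,\qquad 1/\theta\le2e^2\gamma^{-1/(m-1)},\qquad \log(\sigma/d)\ge L/8 .
$$

Since $\sum_iy_i=g$, we have $\bar x\sim N(\mu,\rho^2I)$. Also $\mathbb E\|y_i+N_i\|^2\le4d\sigma_*^2$, so $\mathbb E\,\mathrm{het}(x)\le2\rho\sigma_*\sqrt{dM}$. This proves part 1.

For part 2, fix the public coins, which the aligned method can sample itself. The maximizers in Theorem 4.2 are chosen measurably, using the measurable maximum theorem.

Each $\nu_i$ has density proportional to a Gaussian density times the likelihood of client $i$'s messages. That likelihood depends on $y_i$ only through $y_i+N_i$. Hence $\nu_i$ is a mixture of Gaussians with a common precision matrix. This precision is $(1+\sigma_*^{-2})I$ plus the precisions of the client's past observations. In particular, $\nu_i$ is smooth and has a positive density.

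The covariance $\Sigma$ at least halves at each step. So after line 1 of Algorithm 1, the precision is at most $2I+2n(\alpha\Sigma)^{-1}$. Both before and after line 2, we therefore have

$$
a_{\nu_i}(tT)\le t(\operatorname{tr}T+\alpha d)\le te^{L-1}.\tag{5}
$$

For a group with product law $\nu$, define the potential

$$
\Psi(\nu;C)=\bar a(C)+\Phi(C)/L .
$$

It is nonnegative and increases with $C$.

**Lemma B.1 (Changes of the potential).**

1. *Independent Gaussian observations of precision $P\succeq0$, one per client, increase $\Psi(\,\cdot\,;C)$ by at most $\operatorname{tr}(PC)$ in expectation.*
2. *Line 2 increases $\Psi(\,\cdot\,;T)$ by at most $2\bar b$ in expectation, where $\bar b$ is the group's average message length.*
3. *In line 3, $\Psi(\nu;C)+\frac\theta{2L}\Delta\le\Psi(\nu;T)$, where $\Delta=\log(\det T/\det C)$.*

*Proof.* For an observation $O$ of $y$, the expected posterior shift information is $I(Z_C;y+Z_C,O)$.

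If $O=P^{1/2}y+Z_I$, then the pair $(y+Z_C,O)$ is equivalent to $(y+Z_C,\,P^{1/2}Z_C-Z_I)$. These two components are independent given $Z_C$. The information is therefore at most $a_y(C)+\frac12\operatorname{tr}(PC)$. Applying this at every scale $tC$ proves part 1.

A message of $b\ge1$ bits adds at most $b$ to the information. By (5), the increase at scale $tT$ is at most $\min\{b,te^{L-1}\}$. The integral of this bound against $dt/t$ is at most $bL$, which proves part 2.

Part 3 follows from Theorem 4.2 and the monotonicity of $\bar a$. $\square$

### B.2 Window functions

Fix a group $j$ of size $n$, with product law $\nu$. Let $f$ be the density of its sum, and let $f_\Sigma=f*N(0,\Sigma)$. We attach a constant $c_j$ to the group. Initially $c_j=f(0)$, and after each activation we reset $c_j=f(w_j')$, using the updated $f$.

Let $o_i=y_i+Z_{\Sigma/n}$ with $y\sim\nu$, and let $\nu^o$ be the posterior. For a window $(w,\Sigma)$, define

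$$
\mathsf E_j(w,\Sigma)=\mathbb E\Big|\frac{f(w+Z_\Sigma)}{c_j}-1\Big|,\qquad
\mathsf F_j(w,\Sigma)=\frac{f_\Sigma(w)}{c_j},
$$

$$
\mathsf U_j(w,\Sigma)=\mathsf F_j(w,\Sigma)\;\mathbb E\Big[\Psi(\nu^o;\alpha\Sigma/n)\ \Big|\ \sum_io_i=w\Big].
$$

These three functions do not change while the group is passive. A *heat step* replaces $(w,\Sigma)$ by $(w+Z_{\Sigma-\Sigma'},\Sigma')$, where $0\prec\Sigma'\preceq\Sigma$ is chosen before the Gaussian is drawn.

**Lemma B.2 (Heat steps).** *A heat step preserves $\mathsf E_j$ and $\mathsf F_j$ in expectation. It increases $\mathsf U_j$ by at most $\alpha d\,\mathsf F_j(w,\Sigma)$ in expectation.*

*Proof.* The first statement is the semigroup property of Gaussian convolution.

For the second, couple the observations at the two scales by $o_i=o_i'+Z_{(\Sigma-\Sigma')/n}$. The expectation of $\mathsf U_j$ after the step equals

$$
\mathsf F_j(w,\Sigma)\;\mathbb E\Big[\Psi(\nu^{o'};\alpha\Sigma'/n)\ \Big|\ \sum_io_i=w\Big].
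$$

Given $o$, learning $o'$ amounts to independent Gaussian observations of precision $n(\Sigma'^{-1}-\Sigma^{-1})$. By Lemma B.1(1) and monotonicity, the potential has conditional mean at most $\Psi(\nu^o;\alpha\Sigma/n)+\alpha d$ given $o$. $\square$

After line 3, let $s$ have the updated density $f$, and put $\tau=\mathbb E_{z\sim N(0,\Sigma')}\mathrm{TV}(s+z,s)$. Theorem 4.2 and (2) give

$$
\tau\le\sqrt{2\gamma\,\Psi(\nu;C)}.\tag{6}
$$

When we average over $w_j'\sim f$, the density cancels the denominator $c_j=f(w_j')$. At the new window $(w_j',\Sigma')$, this gives

$$
\mathbb E\,\mathsf E_j=2\tau,\qquad\mathbb E\,\mathsf F_j=1,\qquad\mathbb E\,\mathsf U_j\le\Psi(\nu;C)+\alpha d,\tag{7}
$$

where the last bound uses Lemma B.1(1).

In the initial state, $f(s)/c_j=\exp(-\|s\|^2/(2n\sigma_*^2))$ and all posteriors are Gaussian. Hence

$$
\mathsf E_j\le\frac{\|g\|^2+d\sigma^2}{2\sigma_*^2}\le\delta^2,\qquad\mathsf F_j\le1,\qquad\mathsf U_j\le2\alpha d.\tag{8}
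$$

### B.3 One step is nearly exact

Fix a set of complete transcripts. Let $V(S)$ be its probability when $y\sim\mathbb P_S$ and the protocol continues from the partial transcript in $S$. In this continuation, each client's private coins are conditioned on $y_i$ and on its recorded messages.

**Lemma B.3 (One-step error).** *If $S'$ results from activating group $j$ in state $S$, then*

$$
\big|\mathbb E[V(S')\mid S]-V(S)\big|\le\delta+\mathsf E_j(w_j,\Sigma)+\mathbb E[\tau\mid S].
$$

*Moreover, the law of $w_j'-u$ is within total variation $\mathsf E_j(w_j,\Sigma)$ of $N(0,\alpha\Sigma)$.*

*Proof.* Under $\mathbb P_S$, write $s=s_j$. The passive sums are $w_l-\frac12(s-w_j)\pm\Xi$, where $\Xi\sim N(0,\frac34\Sigma)$ is independent of the active group. Add observations $o_i=y_i+Z_{\alpha\Sigma/n}$, and let $u=\sum_io_i$. Consider three laws for $(s,u)$:

- (a) $s\sim N(w_j,\Sigma)$ and $u=s+Z_{\alpha\Sigma}$. This is the actual law.
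- (b) $u\sim N(w_j,(1-\alpha)\Sigma)$ and $s=u+Z_{\alpha\Sigma}$.
- (c) $u$ is as in (b), and $s$ has conditional density proportional to $f(s)N(s;u,\alpha\Sigma)$.

The KL divergence of (b) from (a) is $-\frac d2\log(1-\alpha)\le\delta^2$, so their total variation distance is at most $\delta$.

For a probability density $p$ and a positive integrable function $p'$, we have $\mathrm{TV}(p,p'/\!\int p')\le\|p-p'\|_1$. Apply this for each $u$, with $p=N(\cdot\,;u,\alpha\Sigma)$ and $p'=pf/c_j$. It shows that the distance between (b) and (c) is at most $\mathsf E_j(w_j,\Sigma)$.

Replace (a) by (c), keeping all conditional laws given $(s,u)$. The observations now have the law in line 1. Given the observations, the active clients are independent with law $\nu^o$. Line 2 is therefore an exact Bayesian update.

Next replace the updated law $f$ of $s$ by $f_{\Sigma'}$, keeping all conditional laws given $s$. This costs at most $\tau$ in total variation. We may now write $s=w_j'+Z_{\Sigma'}$ and $\Xi=\xi+Z_{3\Sigma'/4}$. Conditioning on $w_j'$ and $\xi$ gives exactly $\mathbb P_{S'}$, which proves the first claim.

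After averaging over the observations and messages, $(w_j',u)$ has law (c). Comparing (c) with (b) proves the second claim. $\square$

### B.4 Errors and volume losses add up

We declare a *failure* at a step with active group $j$ in three cases:

- **(F1)** $\mathsf E_j(w_j,\Sigma)>\delta$.
- **(F2)** $\mathsf F_j(u,\alpha\Sigma)<1-\frac1{2R}$.
- **(F3)** The coupling defined next fails for one of the passive groups.

Failures are used only in the analysis and do not alter the process.

Let $\Sigma''=\frac{3+\alpha}4\Sigma$. Condition on everything drawn before $\xi$. For each passive group $l$, couple $w_l'$ maximally with

$$
\tilde w_l\sim N\big(w_l-\tfrac12(u-w_j),\ \Sigma''-\Sigma'\big).
$$

The window $(\tilde w_l,\Sigma')$ arises from $(w_l,\Sigma)$ by two exact heat steps. The first has increment $-\frac12(u-w_j)\sim N(0,\Sigma-\Sigma'')$. The second has a Gaussian increment drawn after $\Sigma'$ is known.

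Let $\mathcal A$ denote the event that there has been no failure so far. On $\mathcal A$ we have $w_l'=\tilde w_l$, and all window functions are nonnegative. Lemma B.2 therefore gives the following property.

> **(P)** A passive step does not increase $\mathbb E[\mathbf 1_{\mathcal A}\mathsf E_l]$ or $\mathbb E[\mathbf 1_{\mathcal A}\mathsf F_l]$. By (7) and (8), the latter is at most $1$. Hence the step increases $\mathbb E[\mathbf 1_{\mathcal A}\mathsf U_l]$ by at most $2\alpha d$.

**Step 1: bound the potential.** Fix a group $j$, and consider its activation in round $r$. Let $\mathcal B_r$ be the event that there was no earlier failure and that neither (F1) nor (F2) occurs at this step. With quantities evaluated after line 3, put

$$
p_r=\mathbb E[\mathbf 1_{\mathcal B_r}\Psi(\nu;C)],\qquad v_r=\frac\theta{2L}\,\mathbb E[\mathbf 1_{\mathcal B_r}\Delta],\qquad p_0=\alpha d .
$$

At most four passive steps separate consecutive activations, and drawing $u$ is one more heat step. By (7), (8) and (P),

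$$
\mathbb E[\mathbf 1_{\mathcal B_r}\mathsf U_j(u,\alpha\Sigma)]\le p_{r-1}+10\alpha d .
$$

Given the past and $u$, the mean of $\Psi(\,\cdot\,;T)$ after line 1 is $\mathsf U_j(u,\alpha\Sigma)/\mathsf F_j(u,\alpha\Sigma)$. On $\mathcal B_r$, the denominator is at least $1-\frac1{2R}$. Parts 2 and 3 of Lemma B.1 now give

$$
p_r+v_r\le\frac{p_{r-1}+10\alpha d}{1-1/(2R)}+2\,\mathbb E\bar b_r .
$$

Each group has at least $M/4$ clients, so $\sum_r\bar b_r\le4B$. Also $(1-\frac1{2R})^{-R}\le2$ and $11R\alpha d\le1$. Unrolling the recursion yields, for every $r$,

$$
p_r+\sum_{s\le r}v_s\le18B.\tag{9}
$$

**Step 2: bound the failure probability.** By (6), (9) and Jensen's inequality,

$$
\mathbb E[\mathbf 1_{\mathcal B_r}\tau]\le6\delta^2.\tag{10}
$$

We bound the probability that the first failure occurs at a given step.

For (F1), properties (7), (8), (P) and (10) give $\mathbb E[\mathbf 1_{\mathcal A}\mathsf E_j]\le12\delta^2$. By Markov's inequality, this case contributes at most $12\delta$.

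If (F1) does not occur, then $\mathbb E_u|\mathsf F_j(u,\alpha\Sigma)-1|\le\mathsf E_j(w_j,\Sigma)\le\delta$. Hence (F2) contributes at most $2R\delta$.

For (F3), use coordinates in which $\Sigma=I$. Both covariances in the coupling are within $\alpha$ of $\frac34I$ in operator norm. By Pinsker's inequality, the conditional failure probability is

$$
O\big(\min\{1,\|w_j'-u\|\}+\alpha\sqrt d\big).
$$

If (F1) does not occur, the second claim of Lemma B.3 bounds its mean by $O(\delta+\sqrt{\alpha d})=O(\delta)$.

Summing over the $3R$ steps, the probability of any failure is $O(R^2\delta)$.

**Step 3: compare the transcripts.** The value $V(S_0)$ is the probability of the fixed set under the real protocol. At the final state, $V$ is the indicator that the ideal transcript lies in that set.

Telescope $V$ along the ideal process. By Lemma B.3, (10) and Step 2, the steps that begin with no earlier failure contribute $O(R^2\delta)$ in expectation. The increments after the first failure sum to at most $1$ in absolute value, so they contribute at most the failure probability. The real and ideal transcripts are therefore within total variation $O(R^2\delta)$.

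### B.5 Running the ideal process with few measurements

**Step 1: choose the queries.** Let $\kappa$ be the product of the factors $\theta^{q-1}\alpha^2/n$ over the steps completed so far, and put $Q=\sigma^2\kappa\,\Sigma^{-1}$. Initially $Q=I$. Since $C\preceq T$, each step increases $Q$ in the semidefinite order and adds $\Delta$ to $\log\det Q$. Our choice of $\sigma$ ensures that $\kappa\ge\sigma^{-1/2}$ throughout.

Start with $W=\{0\}$. Just before each activation of group 2, compress $Q$ to $W^\perp$. Add to $W$ an orthonormal set of eigenvectors spanning the eigenspaces of this compression with eigenvalue above $\sigma$. Then query $P_W\mu$, which determines $P_Wg$. This makes $R$ rounds of queries. After each of them, the unknown part $v=P_{W^\perp}g$ satisfies

$$
\|v\|_{\Sigma^{-1}}^2\le\sigma^{-3/2}\|v\|_Q^2\le\sigma^{-1/2}\|g\|^2\le\delta^2.\tag{11}
$$

**Step 2: count the queries.** List the added eigenvectors in order as $e_1,\dots,e_N$. Let $\lambda_l>\sigma$ be the eigenvalue of $e_l$, let $Q_l$ be the matrix at the time $e_l$ was added, and let $Q_*$ be the final matrix.

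Put $z_l=Q_le_l/\sqrt{\lambda_l}$. By Cauchy–Schwarz, $z_lz_l^\top\preceq Q_l\preceq Q_*$. Moreover, $z_l-\sqrt{\lambda_l}\,e_l$ lies in the span of $e_1,\dots,e_{l-1}$. Taking determinants on the final subspace $W$, and using $Q_*\succeq I$, gives

$$
\sigma^N\le\prod_l\lambda_l=\det\nolimits_W\Big(\sum_lz_lz_l^\top\Big)\le d^N\det Q_* .
$$

Hence $N\le8L^{-1}\sum\Delta$, where the sum runs over all steps. Adding (9) over the three groups yields

$$
\mathbb E[N\,\mathbf 1_{\text{no failure}}]\le864B/\theta .
$$

The aligned method aborts if $\dim W$ would exceed $k=1728B/(\theta\varepsilon)$. In the ideal process this has probability at most $\varepsilon/2+O(R^2\delta)$. By the bound on $1/\theta$ in Appendix B.1, this $k$ satisfies (1).

**Step 3: hide the unknown part.** The aligned method runs Algorithm 1 with its own centers $\hat w$, initially $(0,0,0)$. It designates group 3 as the *carrier*. At each query, it adds the newly learned part of $g$ to the carrier's center. After each activation of group 2, the carrier switches between groups 3 and 1.

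We couple this method with the ideal process so that the centers agree, except that the ideal carrier's center is larger by $v=P_{W^\perp}g$. This holds initially, and queries preserve it. By the order of activations, the carrier is never the active group. Both processes can therefore use the same $u$, observations, messages, covariance and $w_j'$.

When group 1 or group 3 is active, they also use the same $\xi$. When group 2 is active, we couple $\xi=\hat\xi+v$ if the carrier is group 3, and $\xi=\hat\xi-v$ otherwise. This moves the discrepancy $v$ to the new carrier. The covariance of $\xi$ is at least $\Sigma/2$, so by (11) this coupling fails with probability at most $\delta$.

Combining this with Appendix B.4, the total error is at most $\varepsilon/2+O(R^2\delta)$. This is at most $\varepsilon$ when $c_1$ is small enough. $\square$

## Appendix C. Proofs for Section 6

### C.1 Proof of Corollary 6.1

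Apply Theorem 5.1 with accuracy $\varepsilon/10$, $D=2$ and $\rho=\varepsilon\zeta/(10\sqrt d)$. Run the aligned method on $\mu=\bar x+\rho Z_I$, where the server draws $Z_I$, and apply the protocol's output map to the sampled transcript.

Let $x'\sim\mathcal D_\mu$ denote the simulated input. By Markov's inequality, each of the following events has probability at most $\varepsilon/10$:

- $\|\mu-\bar x\|>1$;
- $\|\bar x'-\mu\|>1$;
- $\mathrm{het}(x')$ exceeds the assumed bound.

Replacing $\bar x'$ by $\bar x$ in the loss costs at most $2\rho\sqrt d/\zeta=\varepsilon/5$. Including the simulation error, the expected loss is at most $\ell_0+6\varepsilon/10$.

It remains to implement the queries, which we may take to be orthonormal. Let $\iota=\varepsilon\rho/(3\sqrt d)$. For a query $e$, each client rounds $\langle e,x_i\rangle/\iota$ to the nearest integer and sends it modulo $2\lceil M(1/\iota+1)\rceil+1$.

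The sum of the unreduced integers has absolute value at most $M(1/\iota+1/2)$, whatever the heterogeneity. The modular sum therefore determines $\langle e,\bar x\rangle$ to within $\iota/2$. The server then adds $\rho\langle e,Z_I\rangle$.

Orthogonality makes this noise fresh for each query. By the chain rule, rounding changes the law of the answers by at most $d\iota^2/(8\rho^2)$ in KL divergence, and hence by at most $\varepsilon/12$ in total variation. Each query costs $O(\log(dM/(\zeta\varepsilon)))$ bits per client. $\square$

### C.2 Proof of Corollary 6.2

We may assume $R\le\log n$. Apply Theorem 5.1 with $\rho=1$, $\varepsilon=0.02$ and $D$ a sufficiently large multiple of $n$. Take $\mu=A+Z_I$. Then $\|\mu\|\le D$ with probability $1-o(1)$, and the resulting input law has $\bar x\sim N(A,2I)$.

Exact orthonormal measurements of $\mu$ have the same law as measurements of $A$ with independent unit noise. We thus obtain an $R$-round sensing algorithm that succeeds with probability at least $0.9$ for large $n$. By (1), it makes

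$$
O\big(n^{(2-\beta)(1+\beta/4)}R^{2\beta}\big)\le n^{2-\beta/2+o(1)}
$$

measurements. The theorem of Kacham and Woodruff now gives the claim. $\square$
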